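\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Sharp Convergence Rates of the Barzilai-Borwein Descent Method for Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Tang and Yang proved that the accumulation points of their Barzilai-Borwein descent method for multiobjective optimization (BBDMO) are Pareto critical when a level set is bounded. Later rate estimates charge the worst stepsize to every iteration. This paper shows that short steps cannot be that frequent. We remove the level set assumption and determine the worst-case asymptotic rate. For strongly convex $C^2$ objectives with a unique multiplier at the limit, BBDMO with Armijo line search has worst-case root convergence factor $1-\Theta(\kappa_{\max}^{-4/3})$, where $\kappa_{\max}$ is the largest condition number of an objective. Quadratic problems attain this order. At regular points, with monotone or nonmonotone line search and a fixed number of objectives, the rate is governed by the condition number $\kappa$ of a single reduced Hessian, and the individual condition numbers enter only logarithmically. A summable relaxation of the line search gives the factor $(\kappa-1)/(\kappa+1)$ at such points when the safeguards are inactive.
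\end{abstract}
\end{frontmatter}

\section{Introduction}
We consider the problem
\begin{align*}
\min_{x\in\R^n}F(x),\tag{MOP}
\end{align*}
in which the $m$ components of a continuously differentiable map $F:\R^n\to\R^m$ are minimized in the Pareto sense. The steepest descent method of \citet{FS2000} needs no preassigned weights, but its steps are short when the objectives have different scales. \citet{CTY2022} therefore divided each gradient by its own curvature estimate, computed by the rule of \citet{BB1988}. The resulting method is called BBDMO. Their main theorem states that its accumulation points are Pareto critical if $\{x:F(x)\le F(x^0)\}$ is bounded. It covers the Armijo line search and the multiobjective forms \citep{MF2019} of the nonmonotone searches of \citet{GL1986} and \citet{ZH2004}.

Convergence rates came later. Suppose that $F_i$ is $\mu_i$-strongly convex and $L_i$-smooth, and put $\bar\kappa=\max_iL_i/\mu_i$. \citet{CTY2023a} proved linear convergence with Armijo line search. The explicit estimate of \citet[Theorem 5.3]{CTY2023b}, in the Euclidean metric, contracts a merit function by $1-\mathrm{const}\cdot\bar\kappa^{-3}$. That paper also derives convergence of the whole monotone sequence from a second-order condition. The factor $\sqrt{1-1/\bar\kappa}$ is known for a different method, which scales the gradients by the constants $L_i$, and this method has backtracking and accelerated versions \citep{CTY2023a,CTY2024}. \citet{CY2026} obtain superlinear convergence with matrix preconditioners. For one objective and no line search, \citet{YY2026} found the sharp asymptotic rate of the Barzilai-Borwein method, following \citet{R1993}, \citet{DL2002} and \citet{LS2021}.

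Two questions remain. What is the true worst-case rate of BBDMO? And must it be governed by the worst-conditioned objective? We answer them as follows.
\begin{itemize}
\item Accumulation points are Pareto critical with no boundedness assumption (Theorem \ref{t1}). This preliminary result localizes classical arguments.
\item With Armijo line search, BBDMO asymptotically needs $O(\kappa_{\max}^{4/3})$ iterations per digit, where $\kappa_{\max}\le\bar\kappa$ is the largest Hessian condition number at the limit (Theorem \ref{t2}). The exponent $4/3$ cannot be lowered (Theorem \ref{t4}).
\item At a regular accumulation point, the whole sequence converges under all three line searches. For strongly convex objectives the cost per digit is $O(m\kappa\log(2\kappa_{\max}))$, where $\kappa$ is the condition number of the weighted Hessian on the kernel of the Jacobian. This bound does not involve the memory of the line search. A summable relaxation yields the factor $(\kappa-1)/(\kappa+1)$, and for $n=m$ the unmodified method is superlinear (Theorem \ref{t3}).
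\end{itemize}
Unlike the earlier per-iteration estimates, these rates are asymptotic. They require second derivatives near the limit and a unique multiplier there.

Sect.~2 fixes the notation. Sect.~3 recalls BBDMO and estimates its stepsize. Sect.~4 proves the convergence theorems, Sect.~5 constructs the worst-case problems, and Sect.~6 concludes.

\section{Notations and Definitions}
The following notation is used throughout.
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, and $\Delta_m$ is the unit simplex of $\R^m$. Vector inequalities are componentwise.
\item $\|\cdot\|$ is the Euclidean norm, $JF$ is the Jacobian, and $F_\nu=\sum_i\nu_iF_i$ for $\nu\in\Delta_m$.
\item $R_A(u)=\ip{u}{Au}/\|u\|^2$ for symmetric $A$ and $u\ne0$. If $A\succ0$, then $\cond(A)$ is its condition number.
\item $\rho=\limsup_k\|x^k-x^*\|^{1/k}$ is the root convergence factor of a sequence $x^k\to x^*$.
\end{itemize}

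\begin{defi}\rm
A multiplier at $x^*$ is a vector $\lambda\in\Delta_m$ with $\nabla F_\lambda(x^*)=0$. The point $x^*$ is Pareto critical if it has a multiplier.
\end{defi}
By Gordan's theorem this agrees with the definition of \citet{FS2000}. The multiplier is unique if $JF(x^*)$ has rank $m-1$. For $m=2$ this holds at every Pareto critical point where the gradients do not both vanish.

\section{Barzilai-Borwein Descent Method for MOPs}
Fix $\sigma,\gamma\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}$, and put
$$c=\gamma(1-\sigma),\qquad s^k=x^{k+1}-x^k,\qquad y_i^k=\nabla F_i(x^{k+1})-\nabla F_i(x^k).$$
The line search tests the inequality
\begin{equation}\label{ls}
F(x^k+\beta d^k)\le C^k+\sigma\beta JF(x^k)d^k,
\end{equation}
with $C^k$ given by one of the following rules.
\begin{itemize}
\item[(A)] Armijo: $C^k=F(x^k)$.
\item[(M)] Max-type: $C_i^k=\max_{0\le j\le\min\{k,M\}}F_i(x^{k-j})$, for an integer $M\ge0$.
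\item[(Z)] Average-type: $C^0=F(x^0)$, $Q_0=1$, $Q_k=\eta Q_{k-1}+1$ and $C^k=(\eta Q_{k-1}C^{k-1}+F(x^k))/Q_k$, for some $\eta\in(0,1)$.
\item[(S)] Summable relaxation: $C_i^k=F_i(x^k)+\epsilon_0(k+1)^{-2}$, for some $\epsilon_0>0$.
\end{itemize}
The first three are the rules of \citet{CTY2022}. Relaxations of type (S) are studied by \citet{PG2024}. All four satisfy $C^k\ge F(x^k)$.

\begin{algorithm}[H]
\caption{BBDMO \citep{CTY2022}}
\KwData{$x^0\in\R^n$, $\alpha^0=(1,\dots,1)$}
\For{$k=0,1,\dots$}{
let $-d^k$ be the point of least norm in $\mathrm{conv}\{\nabla F_i(x^k)/\alpha_i^k:i\in[m]\}$, and stop if $d^k=0$\;
let $\beta_k$ be the largest $\beta\in\{1,\gamma,\gamma^2,\dots\}$ satisfying \eqref{ls}\;
$x^{k+1}\leftarrow x^k+\beta_kd^k$\;
let $\alpha_i^{k+1}$ be the projection onto $[\alpha_{\min},\alpha_{\max}]$ of $\ip{s^k}{y_i^k}/\|s^k\|^2$ if $\ip{s^k}{y_i^k}\ge0$, and of $\|y_i^k\|/\|s^k\|$ otherwise\;}
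\end{algorithm}

The method stops exactly at Pareto critical points. From now on $\{x^k\}$ is an infinite sequence generated by it. The projection inequality gives
\begin{equation}\label{kkt}
\ip{\nabla F_i(x^k)}{d^k}\le-\alpha_i^k\|d^k\|^2,\quad i\in[m],
\end{equation}
with equality if the $i$th point has positive weight in $-d^k$. The convex hull in the algorithm consists of the vectors $\nabla F_\nu(x^k)/\ip{\nu}{\alpha^k}$ with $\nu\in\Delta_m$. Hence there is $\nu^k\in\Delta_m$ such that
\begin{equation}\label{dual}
d^k=-\frac{\nabla F_{\nu^k}(x^k)}{\ip{\nu^k}{\alpha^k}},\qquad
\|d^k\|\le\frac{\|\nabla F_\nu(x^k)\|}{\ip{\nu}{\alpha^k}}\quad\text{for all }\nu\in\Delta_m .
\end{equation}
When $F$ is $C^2$ near a given point $x^*$, we write
$$a_i(u)=\max\{\alpha_{\min},R_{\nabla^2F_i(x^*)}(u)\}.$$

\begin{lem}\rm\label{l1}
Let $F$ be $C^2$ near a Pareto critical point $x^*$ with unique multiplier $\lambda^*$, and let $x^k\to x^*$ along an index set $\mathcal K$. Along $\mathcal K$ we then have $d^k\to0$, $\nu^k\to\lambda^*$, and $x^{k+j}\to x^*$ for each fixed $j\ge0$. For large $k\in\mathcal K$,
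\begin{equation}\label{step}
\beta_k\ge c\min\Big\{1,\min_{i\in[m]}\frac{\alpha_i^k}{a_i(d^k)}\Big\}.
\end{equation}
\end{lem}
\begin{proof}
Taking $\nu=\lambda^*$ in \eqref{dual} gives $d^k\to0$, and induction gives $x^{k+j}\to x^*$. By \eqref{dual}, every accumulation point of $\{\nu^k\}_{k\in\mathcal K}$ is a multiplier, so $\nu^k\to\lambda^*$. If objective $i$ rejects a trial step $\beta\le1$, then $C^k\ge F(x^k)$, Taylor's formula and \eqref{kkt} give
\begin{equation}\label{rej}
\beta\,(a_i(d^k)+o(1))>2(1-\sigma)\alpha_i^k .
\end{equation}
If $\beta_k<1$, apply this with $\beta=\beta_k/\gamma$ and use $a_i(d^k)+o(1)\le2a_i(d^k)$.
\end{proof}

\begin{lem}\rm\label{l2}
Let $|\cdot|$ be a norm on a Euclidean space, and suppose that $b(u)=|u|^2/\|u\|^2$ satisfies $\max b\le K\min b$. If $u\ne0$ and $\|u'-u\|\le\frac12K^{-1/3}\|u\|$, then $b(u')\le9K^{1/3}b(u)$.
\end{lem}
\begin{proof}
We have $\|u'\|\ge\|u\|/2$ and $|u'|\le|u|+\sqrt{Kb(u)}\,\|u'-u\|\le\frac32K^{1/6}|u|$.
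\end{proof}

\begin{rem}\rm
In one iteration, both the stepsize and the scaling can lose a factor $\bar\kappa$. Multiplying these worst cases therefore gives an exponent of at least $2$. Lemmas \ref{l1} and \ref{l2} link consecutive iterations instead. A very short step requires a jump in curvature, and such a jump requires that the previous step turned the direction.
\end{rem}

\section{Convergence Analysis of BBDMO}
\subsection{Global Convergence}
The proof below is standard except under rule (M), where we confine the backward induction of \citet{GL1986} to finitely many steps after a convergent subsequence.

\begin{theo}\label{t1}
Under each of the four rules, every accumulation point of $\{x^k\}$ is Pareto critical.
\end{theo}
\begin{proof}
Let $x^k\to x^*$ along $\mathcal K$. We first show that $\beta_k\|d^k\|^2\to0$ along a subsequence of $\mathcal K$.

Put $E_k=C_1^k$ under (A) and (Z), and $E_k=F_1(x^k)+\epsilon_0\sum_{j\ge k}(j+1)^{-2}$ under (S). By \eqref{ls}, \eqref{kkt} and $Q_k\le1/(1-\eta)$, there is $c'>0$ with $E_{k+1}\le E_k-c'\beta_k\|d^k\|^2$. Since $E_k\ge F_1(x^k)$ is bounded below along $\mathcal K$, the claim follows.

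Under (M), $C_1^k$ is nonincreasing and, for the same reason, has a finite limit $C^*$. After thinning $\mathcal K$, there is a fixed $l\in[M+1]$ with $F_1(x^{k+l})=C_1^{k+M+1}$ for $k\in\mathcal K$. By \eqref{dual}, $\|s^j\|\le\|\nabla F_1(x^j)\|/\alpha_{\min}$ for $j\ge1$. So $x^{k+1},\dots,x^{k+l}$ are bounded along $\mathcal K$, and we may assume that $x^{k+j}\to z_j$ for $0\le j\le l$. Then $F_1(z_l)=C^*$. Suppose that $F_1(z_j)=C^*$ with $j\ge1$. The inequality
$$F_1(x^{k+j})\le C_1^{k+j-1}-\sigma\alpha_{\min}\beta_{k+j-1}\|d^{k+j-1}\|^2$$
forces $\beta_{k+j-1}\|d^{k+j-1}\|^2\to0$. As the stepsizes are at most $1$, we get $z_{j-1}=z_j$. Descending to $j=1$ proves the claim.

Now assume that $x^*$ is not Pareto critical. By \eqref{dual}, $\|d^k\|$ stays between two positive constants along the subsequence, so $\beta_k\to0$. Some objective $i$ rejects $\beta_k/\gamma$ infinitely often. The mean value theorem and \eqref{kkt} give points $\xi^k\to x^*$ with
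$$\ip{\nabla F_i(\xi^k)-\nabla F_i(x^k)}{d^k}>(1-\sigma)\alpha_{\min}\|d^k\|^2.$$
This contradicts the continuity of $\nabla F_i$.
\end{proof}

\subsection{Convergence Rate with Armijo Line Search}
The next theorem allows the multiplier to have zero entries.

\begin{theo}\label{t2}
Use rule {\rm(A)}, and let $x^*$ be an accumulation point with unique multiplier $\lambda^*$. Assume that $F$ is $C^2$ near $x^*$ and that $\alpha_{\min}I\preceq\nabla^2F_i(x^*)\preceq\alpha_{\max}I$ for all $i$. Put $W=\nabla^2F_{\lambda^*}(x^*)$ and $\kappa_{\max}=\max_i\cond(\nabla^2F_i(x^*))$. Then $x^k\to x^*$ and
$$\rho\le\exp\Big(-\frac{\sigma c}{20\cond(W)\,\kappa_{\max}^{1/3}}\Big)\le\exp\Big(-\frac{\sigma c}{20\,\kappa_{\max}^{4/3}}\Big).$$
\end{theo}
\begin{proof}
Let $\mu$ and $L$ be the extreme eigenvalues of $W$, and let $\delta_k=F_{\lambda^*}(x^k)-F_{\lambda^*}(x^*)$. Monotonicity gives $F(x^k)\downarrow F(x^*)$. On some ball $B$ centered at $x^*$,
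\begin{equation}\label{growth}
F_{\lambda^*}(x)-F_{\lambda^*}(x^*)\ge\tfrac\mu4\|x-x^*\|^2.
\end{equation}
By \eqref{dual}, there is a smaller concentric ball $B'$ such that $x^k\in B'$ implies $x^{k+1}\in B$. For large $k$, \eqref{growth} and $\delta_{k+1}\to0$ then give $x^{k+1}\in B'$. Hence the sequence stays in $B'$ and converges to $x^*$.

Set $v^k=-\nabla F_{\nu^k}(x^k)$, $t_k=\beta_k/\ip{\nu^k}{\alpha^k}$ and $\tau_k=Lt_k$, so that $s^k=t_kv^k$. We have $\nu^k\to\lambda^*$ and $\alpha_i^{k+1}=a_i(v^k)+o(1)$. Thus $\ip{\nu^k}{\alpha^k}\le L+o(1)$ and $\tau_k\ge\beta_k-o(1)$.

Average \eqref{kkt} at iteration $k$ with the weights $\nu^{k+1}$, and at iteration $k+1$ with the weights $\nu^k$. This gives
$$\ip{\nabla F_{\nu^{k+1}}(x^k)}{v^k}\le-(1-o(1))\|v^k\|^2,\qquad
\ip{\nabla F_{\nu^k}(x^{k+1})}{v^{k+1}}\le-(1-o(1))\|v^{k+1}\|^2.$$
Up to $o(\|v^k\|)$, the two gradients equal $-v^{k+1}-Ws^k$ and $-v^k+Ws^k$. Adding the inequalities, we obtain
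$$\|v^{k+1}-v^k\|^2\le-\ip{Ws^k}{v^{k+1}-v^k}+o(\|v^k\|^2+\|v^{k+1}\|^2).$$
So $X_k=\|v^{k+1}-v^k\|/\|v^k\|$ satisfies $X_k^2\le\tau_kX_k+o(1)(1+X_k^2)$. Since $\tau_k$ is bounded, $X_k\le\tau_k+o(1)$.

If $k$ is large and $\tau_k\le\frac14\kappa_{\max}^{-1/3}$, Lemma \ref{l2} gives $a_i(v^{k+1})\le9\kappa_{\max}^{1/3}a_i(v^k)$ for all $i$. Then \eqref{step} gives $\tau_{k+1}\ge\frac c9\kappa_{\max}^{-1/3}-o(1)$. Consequently, for all large $k$,
\begin{equation}\label{pair}
\tau_k+\tau_{k+1}\ge\tfrac{c}{10}\kappa_{\max}^{-1/3}.
\end{equation}

The function $F_{\nu^k}$ is $(\mu-o(1))$-strongly convex on the segment $[x^k,x^*]$. Moreover $F(x^k)\ge F(x^*)$ and $\nu^k\ge(1-o(1))\lambda^*$. Therefore
$$(1-o(1))\delta_k\le F_{\nu^k}(x^k)-F_{\nu^k}(x^*)\le(1+o(1))\frac{\|v^k\|^2}{2\mu}.$$
By \eqref{ls} and \eqref{kkt},
$$\delta_k-\delta_{k+1}\ge\sigma\beta_k\ip{\lambda^*}{\alpha^k}\|d^k\|^2=(1+o(1))\sigma t_k\|v^k\|^2.$$
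Hence $\delta_{k+1}\le\exp(-2\sigma\tau_k\mu/L+o(1))\,\delta_k$. Together with \eqref{pair} and \eqref{growth}, this proves the first bound. The second follows from $\cond(W)\le\kappa_{\max}$.
\end{proof}

\subsection{Convergence Rate at Regular Points}
Let $T=\ker JF(x^*)$, let $P$ be the orthogonal projector onto $T$, and let $H_i=P\nabla^2F_i(x^*)|_T$.

\begin{defi}\rm
A Pareto critical point $x^*$ near which $F$ is $C^2$ is \emph{regular} if
\begin{itemize}
\item[(i)] $\mathrm{rank}\,JF(x^*)=m-1<n$, and all entries of the multiplier $\lambda^*$ are positive;
\item[(ii)] the reduced Hessian $H=\sum_i\lambda_i^*H_i$ is positive definite;
\item[(iii)] for each $i$, $H_i\preceq\alpha_{\max}I$, and either $H_i\succ0$ or $F_i$ is convex near $x^*$.
\end{itemize}
\end{defi}
No single objective has to be strongly convex. At a regular point, put $a=\sum_i\lambda_i^*a_i$ and
$$\mu=\lambda_{\min}(H),\quad L=\max_{T\setminus\{0\}}a,\quad\kappa=\frac L\mu,\quad
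K=\max_{i\in[m]}\frac{\max_{T\setminus\{0\}}a_i}{\min_{T\setminus\{0\}}a_i},$$
$$\Lambda=m\,(2+\log(2K)),\qquad\Gamma=\min\Big\{K^{1/3},\frac{\Lambda}{\log\Lambda}\Big\}.$$
We always have $\lambda_{\max}(H)\le L\le\lambda_{\max}(H)+\alpha_{\min}$. If all $H_i\succeq\alpha_{\min}I$, then $\kappa=\cond(H)$. Under the Hessian bounds of Theorem \ref{t2}, $\kappa\le K\le\kappa_{\max}$.

\begin{theo}\label{t3}
Use any of the four rules, and let $x^*$ be a regular accumulation point.
\begin{itemize}
\item[\rm(a)] The whole sequence converges to $x^*$, and $\rho\le\exp\big(-c/(512\,\kappa\Gamma)\big)$.
\item[\rm(b)] If the rule is {\rm(S)}, or if $K<2(1-\sigma)$, then $\beta_k=1$ for all large $k$ and $\rho\le1-1/\kappa$. If in addition all $H_i\succeq\alpha_{\min}I$, then $\rho\le(\kappa-1)/(\kappa+1)$.
\item[\rm(c)] If $n=m$, $\sigma<1/2$ and all $H_i\succeq\alpha_{\min}I$, then the convergence is Q-superlinear.
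\end{itemize}
\end{theo}

\begin{exam}\rm
For $\alpha_{\min}\le\delta\le1\le\alpha_{\max}$, let
$$F_1=\tfrac12\big(x_1^2+\delta x_2^2+(x_3-1)^2\big),\qquad F_2=\tfrac12\big(\delta x_1^2+x_2^2+(x_3+1)^2\big).$$
The Pareto points $(0,0,t)$ with $|t|\le1/2$ are regular, with $\kappa\le3$ and $K=\kappa_{\max}=1/\delta$. Estimates in terms of $\bar\kappa$ allow a power of $1/\delta$ iterations per digit. At these limits, Theorem \ref{t3}(a) gives $O(\log(2/\delta))$, and rule (S) gives $\rho\le1/2$.
\end{exam}

As in the scalar theory \citep{DL2002}, we compare finitely many iterations with a limiting recurrence.

\begin{defi}\rm
A \emph{model orbit} is a sequence of nonzero vectors $u_{-1},u_0,\dots,u_N\in T$ such that, for $0\le j<N$,
$$u_{j+1}=(I-t_jH)u_j,\qquad t_j=\frac{\beta_j}{a(u_{j-1})},\qquad
c\min\Big\{1,\min_i\frac{a_i(u_{j-1})}{a_i(u_j)}\Big\}\le\beta_j\le1 .$$
\end{defi}
Note that $\beta_j/L\le t_j\le1/R_H(u_{j-1})\le1/\mu$. In this subsection, constants $C$ are independent of the orbit and of $N$. The next lemma adapts the componentwise induction of \citet{R1993} and \citet{LS2021} to shortened steps.

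\begin{lem}\rm\label{l3}
For each $\theta\in(0,1)$ there is $C$ such that every model orbit satisfies
$$\|u_N\|\le C\|u_0\|\prod_{j=0}^{N-1}\theta_j,\qquad\theta_j=\max\{1-\mu t_j,\theta\}.$$
\end{lem}
\begin{proof}
Let $\|u_0\|=1$ and $E_j=\theta_0\cdots\theta_{j-1}$. Let $u^{(r)}$ be the coordinates of $u$ in an orthonormal eigenbasis of $H$, with eigenvalues $h_1\le h_2\le\cdots$. We prove $|u_j^{(r)}|\le C_rE_j$ by induction on $r$ and then on $j$, where
$$C_r=\max\Big\{\kappa/\theta,\ \kappa^2\theta^{-5/2}\Big(\sum_{l<r}C_l^2\Big)^{1/2}\Big\}.$$
The cases $j=0,1$ hold because $|1-t_jh_r|\le\kappa$. Let $j\ge1$. If $t_jh_r\le1+\theta$, then $|1-t_jh_r|\le\theta_j$, and the bound passes from $j$ to $j+1$. Otherwise $R_H(u_{j-1})<h_r/(1+\theta)$. Expanding this inequality in coordinates gives $\theta(u_{j-1}^{(r)})^2\le\sum_{l<r}(u_{j-1}^{(l)})^2$. Thus
$$|u_{j+1}^{(r)}|\le\kappa^2|u_{j-1}^{(r)}|\le\theta^2C_rE_{j-1}\le C_rE_{j+1}.$$
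\end{proof}

It remains to bound $\sum_jt_j$ from below. For this we limit the total variation of the curvatures, by combining a discrete Rolle argument with Crofton's formula on the sphere.

\begin{lem}\rm\label{l4}
Let $t_0,\dots,t_{N-1}>0$, and let $\chi_l(j)$ be the elementary symmetric polynomial of degree $l$ in $t_0,\dots,t_{j-1}$, with $\chi_0=1$. Let $w_0,\dots,w_p\in T$, and suppose that $\tilde u_j=\sum_{l=0}^p\chi_l(j)w_l\ne0$ for $0\le j\le N$. Then every $B\succ0$ on $T$ satisfies
$$\sum_{j=1}^N\big|\log R_B(\tilde u_j)-\log R_B(\tilde u_{j-1})\big|\le8p\,(2+\log\cond(B)).$$
\end{lem}
\begin{proof}
We first show that a sequence $f\in\mathrm{span}\{\chi_0,\dots,\chi_p\}$ has at most $p$ strict sign changes. This is clear for $p=0$. Since $\chi_l(j+1)-\chi_l(j)=t_j\chi_{l-1}(j)$, the sequence $(f(j+1)-f(j))/t_j$ lies in $\mathrm{span}\{\chi_0,\dots,\chi_{p-1}\}$. Between two indices where $f$ has opposite signs, some increment has the sign of the later value. So the difference sequence loses at most one sign change, and induction applies.

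Let $U$ be an injective linear map from $T$ into a Euclidean space, and let $\xi$ be a standard Gaussian vector there. The sequence $\ip{\xi}{U\tilde u_j}$ changes sign between $j-1$ and $j$ with probability $\angle(U\tilde u_{j-1},U\tilde u_j)/\pi$. Taking expectations gives
$$\sum_j\angle(U\tilde u_{j-1},U\tilde u_j)\le\pi p.$$

For $s\in\R$, choose $Uu=(e^{s/2}u,B^{1/2}u)\in T\times T$. Put $\ell_j=\log R_B(\tilde u_j)$ and $\psi(y)=\arctan e^{y/2}$. The angle between $U\tilde u_j$ and $T\times\{0\}$ is $\psi(\ell_j-s)$. By the triangle inequality on the sphere,
$$\sum_j|\psi(\ell_j-s)-\psi(\ell_{j-1}-s)|\le\pi p.$$
Integrate over $s\in[\log\lambda_{\min}(B)-1,\log\lambda_{\max}(B)+1]$. Since $\psi'(y)=1/(4\cosh(y/2))$, we have $\int_{-1}^1\psi'>\pi/8$. The $j$th integral is therefore at least $\frac\pi8|\ell_j-\ell_{j-1}|$, which proves the lemma.
\end{proof}

\begin{prop}\label{p1}
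There is $C$ such that every model orbit satisfies $\|u_N\|\le C\exp\big(-cN/(512\kappa\Gamma)\big)\|u_0\|$.
\end{prop}
\begin{proof}
Let $\|u_0\|=1$, $\tau_j=Lt_j\ge\beta_j$, $\Theta=\sum_{j<N}\tau_j$ and $\vartheta=c/(256\Gamma)$. As $\mu t_j\le1$, we have $\max\{1-\mu t_j,\frac12\}\le1-\mu t_j/2$. Lemma \ref{l3} therefore gives
\begin{equation}\label{time}
\|u_N\|\le Ce^{-\Theta/(2\kappa)},\qquad\|u_N\|\le C\|u_j\|\quad(0\le j\le N).
\end{equation}
We must show that $\|u_N\|\le Ce^{-\vartheta N/(2\kappa)}$. By \eqref{time} it suffices to treat $N$ above a threshold independent of the orbit.

Suppose first that $\Gamma=K^{1/3}$. The function $\sqrt{a_i(u)}\|u\|=\max\{\sqrt{\alpha_{\min}}\|u\|,\|H_i^{1/2}u\|\}$ is a norm on $T$, and $\|u_{j+1}-u_j\|\le\tau_j\|u_j\|$. By Lemma \ref{l2}, either $\tau_j>\frac12K^{-1/3}$ or $\tau_{j+1}\ge\frac c9K^{-1/3}$. Hence $\Theta\ge\vartheta(N-1)$, and \eqref{time} applies.

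Suppose now that $\Gamma=\Lambda/\log\Lambda$. By \eqref{time}, it is enough to exclude the case
\begin{equation}\label{bad}
\Theta<\vartheta N\quad\text{and}\quad\|u_j\|\ge e^{-\vartheta N}\quad(0\le j\le N).
\end{equation}
Assume \eqref{bad}. Expanding the recurrence gives $u_j=\sum_{l\ge0}\chi_l(j)(-H)^lu_0$. Let $\tilde u_j$ be the sum of the terms with $l\le p$, where $p=\lceil e^2\vartheta N\rceil\le8\vartheta N$. Since $L^l\chi_l(j)\le\Theta^l/l!$,
$$\|u_j-\tilde u_j\|\le\sum_{l>p}\Big(\frac{e\Theta}{l}\Big)^l\le e^{-p}\le e^{-6\vartheta N}\|u_j\|.$$
Put $B_i=H_i+\alpha_{\min}I$. On $T$ we have $a_i\le R_{B_i}\le2a_i$, so $\cond(B_i)\le2K$. For large $N$ it follows that $\tilde u_j\ne0$ and $\frac12a_i(u_j)\le R_{B_i}(\tilde u_j)\le4a_i(u_j)$. Hence, for $1\le j<N$,
$$\tau_j\ge\frac c8e^{-V_j},\qquad V_j=\sum_{i\in[m]}\big|\log R_{B_i}(\tilde u_j)-\log R_{B_i}(\tilde u_{j-1})\big|.$$
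Lemma \ref{l4} gives $\sum_jV_j\le8p\Lambda\le64\vartheta\Lambda N\le\frac N4\log\Lambda$. By convexity of the exponential,
$$\Theta\ge\frac{c(N-1)}8\exp\Big(-\frac{N\log\Lambda}{4(N-1)}\Big)\ge\frac{cN}{16\sqrt\Lambda}>\frac{cN\log\Lambda}{256\Lambda}=\vartheta N.$$
This contradicts \eqref{bad}.
\end{proof}

We now connect the model with the algorithm. For $x$ near $x^*$, let $G(x)$ be the point of least norm in the affine hull of $\nabla F_1(x),\dots,\nabla F_m(x)$. Put $g^k=G(x^k)$ and $W=\nabla^2F_{\lambda^*}(x^*)$.

\begin{lem}\rm\label{l5}
The map $G$ is $C^1$ near $x^*$, with $G(x^*)=0$. If $k\ge1$ and $x^k$ is near $x^*$, then $0<\|d^k\|\le\|g^k\|/\alpha_{\min}$. Along any subsequence with $x^k\to x^*$, we have $g^k=Pg^k+o(\|g^k\|)$ and
$$d^k=-\frac{g^k}{\ip{\lambda^*}{\alpha^k}}+o(\|g^k\|),\qquad
g^{k+1}=g^k-\frac{\beta_kPWg^k}{\ip{\lambda^*}{\alpha^k}}+o(\|g^k\|),\qquad
\alpha_i^{k+1}=a_i(g^k)+o(1).$$
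\end{lem}
\begin{proof}
At $x^*$ the affine hull contains $0$, so it equals $T^\perp$ and has dimension $m-1$. The gradients are thus affinely independent near $x^*$. The orthogonal projector $P(x)$ onto the complement of $\mathrm{span}\{\nabla F_i(x)-\nabla F_m(x)\}$ is $C^1$, with $P(x^*)=P$, and $G(x)=P(x)\nabla F_{\lambda^*}(x)$. Hence $G$ is $C^1$, its derivative at $x^*$ is $PW$, and $g^k=P(x^k)g^k=Pg^k+o(\|g^k\|)$.

The barycentric coordinates $\lambda(x)$ of $G(x)$ tend to $\lambda^*$, so they belong to $\Delta_m$ near $x^*$. Taking $\nu=\lambda(x^k)$ in \eqref{dual} gives the bound on $\|d^k\|$. Since $\nu^k\to\lambda^*$, it also gives $\|\nabla F_{\nu^k}(x^k)\|\le(1+o(1))\|g^k\|$. By Pythagoras' theorem,
$$\|\nabla F_{\nu^k}(x^k)-g^k\|^2=\|\nabla F_{\nu^k}(x^k)\|^2-\|g^k\|^2=o(\|g^k\|^2).$$
This proves the first expansion, and the second follows by linearizing $G$. Finally, $\ip{s^k}{y_i^k}/\|s^k\|^2=R_{H_i}(Pg^k)+o(1)$. By (iii) this quotient is eventually nonnegative and at most $\alpha_{\max}+o(1)$, which gives the third expansion.
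\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(a) By Lemma \ref{l5}, there is $D$ with $\|g^{k+1}\|\le D\|g^k\|$ whenever $k\ge1$ and $x^k$ is near $x^*$. Write the bound of Proposition \ref{p1} as $\|u_N\|\le Cq_0^N\|u_0\|$. Fix $q\in(q_0,1)$ and $N$ with $CDq_0^N<q^{N+1}$. We claim that, for some $\delta>0$,
\begin{equation}\label{block}
\|g^{k+N+1}\|\le q^{N+1}\|g^k\|\quad\text{whenever }k\ge1/\delta\text{ and }\|x^k-x^*\|\le\delta .
\end{equation}
If not, the inequality fails along a subsequence with $x^k\to x^*$. After thinning it, $g^{k+1+j}/\|g^k\|\to u_j\in T$ for $-1\le j\le N$, and the corresponding stepsizes converge. We have $\|u_N\|\ge q^{N+1}$ and $\|u_{j+1}\|\le D\|u_j\|$, so no $u_j$ vanishes. By Lemmas \ref{l1} and \ref{l5}, the $u_j$ form a model orbit with $\|u_0\|\le D$. Thus $\|u_N\|\le CDq_0^N<q^{N+1}$, a contradiction.

After reducing $\delta$, the hypotheses in \eqref{block} also imply $\sum_{j=0}^N\|s^{k+j}\|\le C'\|g^k\|$ for a constant $C'$. Since $x^*$ is an accumulation point, some $k\ge1/\delta$ satisfies
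$$\|x^k-x^*\|+\frac{C'\|g^k\|}{1-q^{N+1}}\le\delta.$$
By induction, \eqref{block} applies at every index $k+l(N+1)$, $l\ge0$. Hence $\|s^j\|=O(q^j)$. The sequence therefore converges, its limit is $x^*$, and $\rho\le q$. Let $q\downarrow q_0$.

(b) By the proof of (a), $\|d^k\|=O(q^k)$. So $F(x^k+d^k)-F(x^k)-\sigma JF(x^k)d^k=O(q^k)$, and rule (S) eventually accepts $\beta=1$. If $K<2(1-\sigma)$, Lemma \ref{l5} shows that \eqref{rej} fails for $\beta=1$ and large $k$. In both cases, only model orbits with all $\beta_j=1$ arise in the proof of \eqref{block}. They have $t_j\ge1/L$. By Lemma \ref{l3} we may take $q_0=\max\{1-1/\kappa,\theta\}$ for any $\theta\in(0,1)$, so $\rho\le1-1/\kappa$.

If all $H_i\succeq\alpha_{\min}I$, these orbits satisfy $t_j=1/R_H(u_{j-1})$. \citet[Theorem 1]{YY2026} prove that this recurrence, with any $t_0>0$ and continued by zero if it terminates, has $\limsup_j\|u_j\|^{1/j}\le(\kappa-1)/(\kappa+1)$. Fix $q_0<1$ larger than this number. For each pair of unit vectors $(u_{-1},u_0)$ there is a first $j\ge1$ with $\|u_j\|<q_0^j$. The earlier vectors are nonzero, so this inequality persists for nearby pairs. By compactness, these first indices are bounded. Cutting an orbit into such blocks and a remainder of bounded length gives $\|u_N\|\le Cq_0^N\|u_0\|$. The argument of (a) then yields $\rho\le q_0$.

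(c) Here $\dim T=1$ and $K=1$, so $\beta_k=1$ eventually. Lemma \ref{l5} gives $\ip{\lambda^*}{\alpha^k}\to H$ and $g^{k+1}=o(\|g^k\|)$. Thus $\|s^{k+1}\|=o(\|s^k\|)$, and so $\|x^{k+1}-x^*\|=o(\|s^k\|)$. This implies $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.
\end{proof}

\section{Worst-Case Problems}
This section shows by an exact construction that the bounds are attained. The objectives take turns in forcing short steps.

\begin{theo}\label{t4}
Fix $\sigma\in(0,1/2)$ and $\gamma\in(0,1)$. There are $C=C(\sigma,\gamma)$ and infinitely many $m$ with the following property. For every $\kappa\ge2$, there are $m$ strongly convex quadratics on $\R^{m+1}$ with $\kappa_{\max}\le C\max\{\kappa,m^3\}$, and a point $x^0$, such that BBDMO with rule {\rm(A)} and any safeguards $\alpha_{\min}\le1/(2\kappa_{\max})$, $\alpha_{\max}\ge2\kappa_{\max}$ converges to a regular point with $\cond(H)=\kappa$ and
$$\rho\ge\exp\Big(-\frac{8}{m\kappa}\Big).$$
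The hypotheses of Theorem \ref{t2} hold at this point.
\end{theo}
\begin{proof}
Let $h$ be a sufficiently small positive integer power of $\gamma$, and put $N=\lfloor h^{-7}/100\rfloor$ and $m=2N+1$. Constants in $\asymp$ and $\gtrsim$ depend only on $\sigma$ and $\gamma$. Define a sequence of period $N+1$ by
$$(\beta_0,\dots,\beta_N)=(h^7,\dots,h^7,h^6,h^3,h^7,1),$$
so that $\sum_{j=0}^{N-1}\beta_j\le1/50$. Put $\varepsilon=1/\kappa$, $H=\mathrm{diag}(\varepsilon,1)$ and $R(z)=(\varepsilon+z^2)/(1+z^2)$.

\medskip
\emph{Step 1: a periodic sequence of directions.} We construct numbers $z_j$ with $z_{j+N+1}=-z_j$ such that the vectors $e_j=(1,z_j)$ satisfy
\begin{equation}\label{per}
(I-t_jH)e_j=(1-\varepsilon t_j)e_{j+1},\qquad t_j=\beta_j/R(z_{j-1}).
\end{equation}
For $\delta$ in the box $\prod_{j=0}^{N-1}[\beta_j/2,3\beta_j]$, define
$$y_j=\frac12\sum_{l=0}^{N-1}\delta_l-\delta_{N-1}-\sum_{l=0}^{j-1}\delta_l\quad(0\le j\le N),\qquad y_{-1}=y_N.$$
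Then $|y_j|\le1/10$, so $R(\exp y_j)\in[0.45,0.78]$. Hence the continuous map
$$\delta_j\mapsto\log\Big(1+\frac{(1-\varepsilon)\beta_j}{R(\exp y_{j-1})-\beta_j}\Big),\qquad0\le j<N,$$
sends the box into itself. Take a fixed point by Brouwer's theorem, set $z_j=\exp y_j$ for $0\le j\le N$, and extend by $z_{j+N+1}=-z_j$.

The fixed point equation is \eqref{per} for $0\le j<N$. For $j=N$, \eqref{per} reads $z_{N+1}=-z_N/z_{N-1}^2$, which holds because $y_0=y_N-2y_{N-1}$. The other indices follow since $R$ is even. Moreover $\sum_{j=0}^{N-1}t_j\le1/20$ and $1-\varepsilon t_N=(1-\varepsilon)/(1+\varepsilon z_{N-1}^{-2})\ge\exp(-3\varepsilon)$. Therefore
\begin{equation}\label{rstar}
r_*:=\prod_{j=0}^{2N+1}(1-\varepsilon t_j)\in[\exp(-8\varepsilon),1).
\end{equation}

\medskip
\emph{Step 2: Hessians that enforce these stepsizes.} Read indices modulo $2N+2$, and let $\mathcal I=\{l:\beta_{l+1}<1\}$. This set has $2N$ elements and omits $N-1$. We use the metric $\dist(e,e')=|\sin\angle(e,e')|$ on lines through the origin. Then $\dist(e_j,e_l)\asymp|\log(z_j/z_l)|$ if $z_jz_l>0$, and $\dist(e_j,e_l)\asymp1$ otherwise. In particular, $\varphi_j:=\dist(e_j,e_{j+1})\asymp\beta_j$.

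For a $2\times2$ matrix $B\succ0$, put
$$b_j(B)=2(1-\sigma)\frac{R_B(e_j)}{R_B(e_{j+1})}.$$
For $l\in\mathcal I$, define $B_l$ by $R_{B_l}(e)=\omega_l+\dist(e,e_l)^2$, where $\omega_l>0$ is chosen so that $b_l(B_l)=\beta_{l+1}/\sqrt\gamma$. Its eigenvalues are $\omega_l$ and $1+\omega_l$, and $1\ge\omega_l\asymp\beta_{l+1}\varphi_l^2\gtrsim h^{21}\asymp m^{-3}$.

We claim that $b_j(B_l)>\beta_{j+1}$ for all $j$ and all $l\in\mathcal I$. This holds for $l=j$ by construction, and for $l=j+1$ because then $b_j(B_l)\ge2(1-\sigma)>1$. For the remaining $l$, the triangle inequality gives
$$b_j(B_l)\ge2(1-\sigma)(1+\varphi_j/D_j)^{-2},\qquad D_j=\min_{l\in\mathcal I\setminus\{j,j+1\}}\dist(e_j,e_l).$$
By symmetry it suffices to treat $0\le j\le N$, and the following table proves the claim for small $h$.
$$\begin{array}{c|cccc}
j&\text{order of }\varphi_j&D_j&(1+\varphi_j/D_j)^{-2}&\beta_{j+1}\\\hline
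0,\dots,N-4&h^7&\gtrsim h^7&\gtrsim1&\le h^6\\
N-3&h^6&\gtrsim h^7&\gtrsim h^2&h^3\\
N-2&h^3&\gtrsim h^6&\gtrsim h^6&h^7\\
N-1&h^7&\gtrsim h^3&1-O(h^4)&1\\
N&1&\gtrsim h^3&\gtrsim h^6&h^7
\end{array}$$
We also have $b_j(H)>\beta_{j+1}$. Indeed, $b_j(H)\ge0.45$ for all $j$, and $b_{N-1}(H)>1$ because $R$ increases with $|z|$. For small $\zeta>0$, the matrix
$$B_*=\frac{H-\zeta\sum_{l\in\mathcal I}B_l}{1-2N\zeta}$$
inherits these strict inequalities and has eigenvalues in $[\varepsilon/2,2]$.

Rename the matrices $B_l$ and $B_*$ as $H_1,\dots,H_m$. Then $\sum_i\lambda_iH_i=H$ for some $\lambda\in\Delta_m$ with positive entries, and
\begin{equation}\label{accept}
\beta_j<\min_ib_{j-1}(H_i)\ \text{ for all }j,\qquad\min_ib_{j-1}(H_i)<\beta_j/\gamma\ \text{ if }\beta_j<1 .
\end{equation}

\medskip
\emph{Step 3: the objectives and the iteration map.} Choose affinely independent $w_1,\dots,w_m\in\R^{m-1}$ with $\sum_i\lambda_iw_i=0$, and set
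$$F_i(u,v)=\tfrac12\ip{u}{H_iu}+\tfrac12\|v\|^2+\ip{w_i}{v},\qquad(u,v)\in\R^2\times\R^{m-1}.$$
At the origin the Jacobian has rank $m-1$, the multiplier is $\lambda$, and the reduced Hessian is $H$. Step 2 gives the bound on $\kappa_{\max}$.

For now, omit the safeguards and allow any initial scaling $\alpha$. Write $u=rH^{-1}(1,z)$, and describe the state by $\xi=(r,z,v,\alpha)$. Let $\xi_j=\big(0,z_j,0,(R_{H_i}(e_{j-1}))_i\big)$.

The points $w_i/\alpha_i$ are affinely independent, and $0$ has the positive barycentric coordinates $\lambda_i\alpha_i/\ip{\lambda}{\alpha}$. So, near $\xi_j$, the least-norm point of the affine hull of the vectors $(H_iu,v+w_i)/\alpha_i$ has positive weights and equals $-d$. These weights are analytic in $\xi$ and even in $r$, and $d=0$ when $r=0$. Thus the $v$-component of $d$ is $O(r^2)$. The quotient $d/r$ extends analytically to $r=0$, with value $(-e_j/R(z_{j-1}),0)$ at $\xi_j$.

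The next scaling is $\alpha_i^+=R_{\nabla^2F_i}(d/r)$. The objectives are quadratic and \eqref{kkt} holds with equality. For $r\ne0$, the Armijo test is therefore exactly
$$\beta\le2(1-\sigma)\min_i\alpha_i/\alpha_i^+ .$$
By \eqref{accept}, the search returns $\beta_j$ near $\xi_j$. One iteration thus extends to an analytic map near $\xi_j$. By \eqref{per}, it sends $\xi_j$ to $\xi_{j+1}$ and multiplies $r$ by an analytic factor whose value at $\xi_j$ is $1-\varepsilon t_j$. The composition $\Phi$ of $2N+2$ iterations fixes $\xi_0$ and multiplies $r$ by a factor whose value at $\xi_0$ is $r_*$.

\medskip
\emph{Step 4: an actual trajectory.} We use Perron's construction of stable orbits. Move $\xi_0$ to the origin and write $\Phi(\xi)=A\xi+f(\xi)$, where $f(0)=0$ and $Jf(\xi)=O(\|\xi\|)$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus less than $1$, and let $\theta<1$ exceed their moduli. On $\ker\Pi$, the map $A$ is invertible and its negative powers grow at most polynomially. For small $\bar\xi\in\mathrm{range}\,\Pi$, the right side of
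$$\xi^{(k)}=A^k\bar\xi+\sum_{0\le j<k}A^{k-1-j}\Pi f(\xi^{(j)})-\sum_{j\ge k}A^{k-1-j}(I-\Pi)f(\xi^{(j)})$$
is therefore a contraction on a ball of radius $O(\|\bar\xi\|)$ in the norm $\sup_k\theta^{-k}\|\xi^{(k)}\|$. Its fixed point is an orbit of $\Phi$ that tends to $0$, with $\xi^{(0)}=\bar\xi+O(\|\bar\xi\|^2)$.

The coordinate functional $r$ satisfies $r\circ A=r_*r$ with $0<r_*<1$. It vanishes on $\ker\Pi$, so it does not vanish on $\mathrm{range}\,\Pi$. We can thus choose the orbit with $r\ne0$. This gives an infinite run with $x^k\to0$ in which the ratio of the values of $r$ over one period tends to $r_*$. Since $\|x^k\|\ge|r|$, \eqref{rstar} yields
$$\rho\ge r_*^{1/(2N+2)}\ge\exp(-8/(m\kappa)).$$

Finally, divide each $F_i$ by its initial scaling $\alpha_i^0$. This preserves the iterates and the condition numbers, multiplies $H$ by a positive constant, and makes the initial scaling $(1,\dots,1)$. Each $\alpha_i^0$ was close to a Rayleigh quotient of $\nabla^2F_i$, so the new Hessians have their spectra in $[1/(2\kappa_{\max}),2\kappa_{\max}]$. The safeguards are therefore never active, the origin is regular, and Theorem \ref{t2} applies.
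\end{proof}

\begin{rem}\rm
Taking $\kappa=m^3$ gives $\rho\ge\exp(-8C^{4/3}\kappa_{\max}^{-4/3})$ with $\kappa_{\max}\to\infty$. So the exponent in Theorem \ref{t2} is optimal. In particular, no bound $\rho\le1-\mathrm{const}/\kappa_{\max}$ holds under rule (A) uniformly in $m$, whereas Theorem \ref{t3}(b) gives one at regular points under rule (S). For every $\kappa\in[2,m^3]$ we also have $\Gamma\le C^{1/3}m$. Hence the exponent in Theorem \ref{t3}(a) is attained up to a factor depending only on $\sigma$ and $\gamma$.
\end{rem}

\section{Conclusions}
We strengthened the convergence theorem of \citet{CTY2022} by removing its level set assumption and adding sharp asymptotic rates. With Armijo line search and a unique multiplier at the limit, the worst-case cost per digit is of order $\kappa_{\max}^{4/3}$. At regular points this cost requires many objectives. For fixed $m$, the rate is determined up to a logarithm by one reduced Hessian, and a summable relaxation of the line search removes the remaining loss. We have not determined the worst-case rate when the multiplier is not unique or the gradients are only Lipschitz continuous. It is also open whether the logarithmic dependence on $K$ can be reduced for fixed $m$.

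\end{document}
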